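# A Short Proof of the Regret Bound for Model Routing on Unknown Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

A router that chooses among specialized models must be trained before the mixture of tasks it will face is known. Dann, Mansour, Marinov and Mohri (2025) train such a router by playing Hedge against an online learner, and they bound its regret on any mixture of the source domains. We give a short, self-contained proof of their main theorem. The key step is to compare the learner with a best response to the domain weights *averaged over the runs in which the bound fails*. This comparator does not depend on the run, so one scalar martingale suffices, with no minimax theorem and no uniform martingale bound. The proof treats both variants of the algorithm together and gives a stronger result: the router class need not be convex, the sampling error of training does not depend on its complexity, and all constants are explicit.

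## 1 Introduction

When several models are available, each suited to a different task, a router can decide which one should answer a given input. Training data for the individual tasks is often easy to obtain, but their frequencies after deployment are usually unknown. Dann et al. [2025] approach this as a multiple-source adaptation problem [Mansour et al., 2008]. Their algorithm lets Hedge reweight the domains while an online learning oracle updates the router. Their main theorem bounds the regret of the average router in terms of the max-min value of the empirical game.

The difficulty in the proof is a dependence. To reach the max-min value, one wants to compare the oracle with a best response to Hedge's average weights. These weights are computed from the examples drawn during training, so the best response is random and a martingale inequality does not apply to it. There are two standard remedies. One controls the martingales of all comparators simultaneously, as Dann et al. do. The other fixes a min-max optimal comparator and invokes a minimax theorem. Is either necessary?

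We show that neither is. The mean of Hedge's average weights, conditioned on the failure event, is a deterministic mixture, so it has deterministic near-best responses. Jensen's inequality turns a martingale bound for these fixed routers into a bound on the failure probability (Lemma 2). The rest of the proof consists of three applications of Hoeffding's exponential-moment bound, one of which proves the guarantee for Hedge.

Appendix A discusses earlier work. Conditioning on a rare event is a classical device in concentration of measure [Marton, 1986; Massart, 2007], and our treatment of Hedge and of generalization is standard. The contribution is to use the conditioning to choose the comparator.

Section 2 sets up the problem and Section 3 recalls the algorithm. Section 4 states the guarantee and compares it with the original. The complete proof is in Appendix B.1 and uses no result of Dann et al.

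## 2 Problem Formulation

We follow the setting of Dann et al. [2025], in notation that covers their two options at once. All quantities whose probabilities we take are assumed measurable.

### 2.1 Model Routing

Let $\Pi$ be a finite set of models, and let $v(\pi,x)\in[0,1]$ be the expected score of model $\pi$ on input $x\in\mathcal X$. For a distribution $D$ over inputs, write
$$v(\pi,D)=\mathbb E_{x\sim D}[v(\pi,x)],\qquad \operatorname{reg}(\pi,D)=\max_{\pi'\in\Pi}v(\pi',D)-v(\pi,D).$$
There are $k\ge2$ source domains $D_1,\dots,D_k$ with fixed experts $\pi_1,\dots,\pi_k\in\Pi$. A point $\mu$ of the simplex $\Delta_k$ defines the mixture $D_\mu=\sum_i\mu_iD_i$. A *router* is a map $f\colon\mathcal X\to\Delta_k$. It induces a policy $\pi_f$ with $v(\pi_f,x)=\sum_jf(j|x)\,v(\pi_j,x)$. The learner works with a fixed class $\mathcal F$ of routers.

### 2.2 The Empirical Game

Dataset $i$ consists of $n_i$ i.i.d. examples $z=(x,r)$, where $x\sim D_i$, $r\in[0,1]^k$ and $\mathbb E[r_j\mid x]=v(\pi_j,x)$. The datasets are independent, and $\bar D_i$ is the uniform distribution on dataset $i$. The router competes with a policy $\pi^*$, represented in dataset $i$ by a benchmark score $c_i(r)$.

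**Option A: Pointwise Comparator.** Here $v(\pi^*,D_\mu)=\mathbb E_{x\sim D_\mu}[\max_jv(\pi_j,x)]$ and $c_i(r)=\max_jr_j$.

**Option B: Domain Comparator.** Here $v(\pi^*,D_\mu)=\sum_i\mu_i\,v(\pi_i,D_i)$ and $c_i(r)=r_i$.

For either option, let $g_i(f,z)=c_i(r)-\langle f(x),r\rangle\in[-1,1]$, and define
$$\mathcal L(f,\mu)=v(\pi^*,D_\mu)-v(\pi_f,D_\mu),\qquad \widehat{\mathcal L}(f,\mu)=\sum_{i=1}^k\mu_i\,\mathbb E_{z\sim\bar D_i}[g_i(f,z)],$$
$$\widehat V^*=\max_{\mu\in\Delta_k}\inf_{f\in\mathcal F}\widehat{\mathcal L}(f,\mu).$$
Both objectives are affine in $f$ and linear in $\mu$. For fixed $f$ and $\mu$,
$$\operatorname{reg}(\pi_f,D_\mu)=\operatorname{reg}(\pi^*,D_\mu)+\mathcal L(f,\mu),\qquad \mathcal L(f,\mu)\le\mathbb E\,\widehat{\mathcal L}(f,\mu).\tag{1}$$
The inequality is an equality under Option B. Under Option A it follows from $\max_j\mathbb E[r_j\mid x]\le\mathbb E[\max_jr_j\mid x]$. The proof of the main theorem needs nothing further about the options.

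## 3 Algorithm

> **Algorithm 1** [Dann et al., 2025]. Fix $\gamma>0$, set $\lambda_1=(1/k,\dots,1/k)$, and choose $f_1\in\mathcal F$. For $t=1,\dots,T$:
>
> 1. Draw a fresh $z_t^{(i)}\sim\bar D_i$ for each $i$. Write $G_t(f,\mu)=\sum_i\mu_i\,g_i(f,z_t^{(i)})$ and $\ell_{t,i}=g_i(f_t,z_t^{(i)})$.
> 2. **Max-player.** Set $\lambda_{t+1,i}=\lambda_{t,i}e^{\gamma\ell_{t,i}}\big/\sum_j\lambda_{t,j}e^{\gamma\ell_{t,j}}$.
> 3. **Min-player.** Pass the loss $f\mapsto G_t(f,\lambda_t)$ to the oracle, as $k$ context-loss pairs, and receive $f_{t+1}\in\mathcal F$.
>
> Return $\bar f=\frac1T\sum_tf_t$.

We correct three misprints in the source. Its Hedge update is printed with $-\gamma$, and its Definition 1 interchanges $f$ and $f_t$. These signs would make each player work for its opponent, so we use the signs in the proof of its Lemma 3. We also omit a stray factor $1/k$ from its definition of a mixture.

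## 4 Theoretical Analysis

### 4.1 Oracle

The online learning (OLO) oracle may be randomized, but it chooses $f_t$ before the draws of round $t$. Its realized regret is
$$\operatorname{Reg}_{\mathcal F}(T)=\sup_{f\in\mathcal F}\sum_{t=1}^T\big[G_t(f_t,\lambda_t)-G_t(f,\lambda_t)\big].\tag{2}$$
Our bound contains this random quantity itself. Any high-probability guarantee for the oracle can be substituted for it, at the cost of that guarantee's failure probability.

### 4.2 Guarantees

Two error terms appear. The first accounts for the finite datasets. Fix $\varepsilon\ge0$, and let $\mathcal C_{\mathcal F}$ be the size of an $\varepsilon$-cover of $\mathcal F$ in the metric used by Dann et al., $d(f,h)=\sup_x\|f(x)-h(x)\|_1$. Set
$$\operatorname{Conc}(\lambda,n)=\sigma\sqrt{2\log(\mathcal C_{\mathcal F}/\delta)}+2\varepsilon,\qquad\text{where }\sigma^2=\sum_{i=1}^k\frac{\lambda_i^2}{n_i}.$$
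The second accounts for stopping after $T$ rounds:
$$\operatorname{Approx}(T)=\rho+\sqrt{\frac{8\log(1/\delta)}{T}},\qquad\text{where }\rho=\frac{\operatorname{Reg}_{\mathcal F}(T)}{T}+\frac{\log k}{\gamma T}+\frac\gamma2 .$$

**Theorem 1.** *Fix a test mixture $\lambda\in\Delta_k$ and $\delta\in(0,1/2]$. For either option and any class $\mathcal F$, convex or not, the output of Algorithm 1 satisfies, with probability at least $1-2\delta$,*
$$\operatorname{reg}(\pi_{\bar f},D_\lambda)\le\operatorname{reg}(\pi^*,D_\lambda)+\widehat V^*+\operatorname{Approx}(T)+\operatorname{Conc}(\lambda,n).$$

**Comparison with the original.** Theorem 1 of Dann et al. asserts this inequality for convex $\mathcal F$, with probability $1-O(\delta)$ and with the error terms
$$\frac{\operatorname{Reg}_{\mathcal F}(T)}{T}+O\Bigg(\sqrt{\frac{\log(k\mathcal C_{\mathcal F}/\delta)}{T}}\Bigg)\quad\text{and}\quad O\Big(\sigma\sqrt{\log(\mathcal C_{\mathcal F}/\delta)}+\max_i\frac{\lambda_i\log(\mathcal C_{\mathcal F}/\delta)}{n_i}\Big).$$
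It leaves the learning rate and the radius of the cover implicit. The usual rate $\gamma=\sqrt{2\log(k)/T}$ gives $\rho=\operatorname{Reg}_{\mathcal F}(T)/T+\sqrt{2\log(k)/T}$. Any radius $\varepsilon\le\sigma$ is absorbed into the first term of $\operatorname{Conc}$. By Cauchy–Schwarz, $\varepsilon=(\sum_in_i)^{-1/2}$ qualifies for every $\lambda$.

Our statement therefore implies theirs. It also removes convexity, the factor $\mathcal C_{\mathcal F}$ in the first error term, and the last summand of the second. Table 1 compares the proofs.

| Part of the proof | Dann et al. [2025] | This paper |
|---|---|---|
| Regret of Hedge | quoted | proved in Step 1 |
| Noise in training | two martingale bounds, uniform over $\Delta_k$ and over $\mathcal F$ (their Lemma 2) | one martingale, for a fixed router |
| Reaching $\widehat V^*$ | duality gap and Sion's theorem (their Lemmas 1, 3, 4) | Jensen's inequality (Lemma 2) |
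| Generalization | a lemma and a theorem for each option | one Hoeffding bound over the cover |

*Table 1: Ingredients of the two proofs.*

**Value of the game.** Dann et al. accompany their theorem with conditions under which $\widehat V^*$ is small. These are not needed for Theorem 1, but the same tools handle them. For distributions $P=(P_1,\dots,P_k)$, let $f_{\mu,P}(i|x)=\mu_i\frac{dP_i}{dP_\mu}(x)$ be the distribution-weighted rule of Mansour et al. [2008]. Let $\widehat D_i$ be the input marginal of $\bar D_i$, and set
$$\eta=\sqrt{\frac{2\log(k/\delta)}{\min_in_i}},\qquad \operatorname{bias}_A=\max_i\mathbb E_{x\sim D_i,\,r}\Big[\max_jr_j-\max_jv(\pi_j,x)\Big].$$

**Proposition 1.**

*(A) Under Option A, $\widehat V^*\le0$ if some $f\in\mathcal F$ attains the top score on every training example. If instead some $f\in\mathcal F$ has $v(\pi_f,x)=\max_jv(\pi_j,x)$ almost surely on each domain, then $\widehat V^*\le\operatorname{bias}_A+\eta$ with probability at least $1-\delta$.*

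*(B) Under Option B, $\widehat V^*\le0$ if $\mathcal F$ contains every $f_{\mu,\widehat D}$ and training examples with equal inputs have equal score vectors. If instead $\mathcal F$ contains every $f_{\mu,D}$, then $\widehat V^*\le\eta$ with probability at least $1-\delta$.*

Under Option B, $\operatorname{reg}(\pi^*,D_\lambda)\le\sum_i\lambda_i\operatorname{reg}(\pi_i,D_i)$, since a maximum of sums is at most the sum of the maxima. Theorem 1 and part (B) thus bound the router's regret by the experts' weighted regret on their own domains, plus the error terms. The condition on equal inputs is absent from Corollary 1 of Dann et al., and Appendix B.2 shows that some such condition is needed there. This does not affect their main theorem.

## 5 Conclusion

The main regret bound for routing on unknown mixtures follows from the inequalities of Hoeffding and Jensen once the comparator is chosen by conditioning on failure. Apart from the oracle's own regret, the complexity of the router class enters only when passing from the datasets to the population. We have not treated the separate guarantee for log-loss oracles in the appendix of Dann et al.

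## A Related Work

**No-regret dynamics.** Step 1 below is the classical analysis of exponential weights and its use in games [Littlestone and Warmuth, 1994; Freund and Schapire, 1999]. Chen et al. [2017] apply it to nonconvex classes with exact losses, where no sampling noise arises. Mohri et al. [2019] and Haghtalab et al. [2022] study stochastic versions for learning from several distributions. Mohri et al. also give mixture-weighted generalization bounds of the kind used in Step 3.

**Random comparators.** The only earlier proof of the routing theorem that we know is that of Dann et al. [2025], which handles the random comparator by a union bound over a cover. For mirror descent, Nemirovski et al. [2009] obtain uniformity from an auxiliary sequence of iterates, and Zhang et al. [2023] apply their analysis to group distributionally robust optimization. Soma et al. [2022] compare with a fixed optimal solution. That approach yields the min-max value, so reaching $\widehat V^*$ from it requires convexity and a minimax theorem.

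**Weak gaps and conditioning.** Optimizing the comparator outside the expectation gives the weak duality gap [Zhang et al., 2020]. This is an in-expectation quantity, and it can be much smaller than the expected duality gap [Bassily et al., 2023]. Deriving tail bounds from a law conditioned on an event goes back at least to Marton [1986], and the version based on Jensen's inequality appears in Massart [2007, Chapter 2]. Lemma 2 combines the two ideas by taking the weak-gap comparator under the conditioned law. We do not know of an earlier statement of it.

## B Theoretical Analysis

### B.1 Proof of the Main Theorem

The first lemma is standard [Hoeffding, 1963; Azuma, 1967]. We include its proof for completeness.

**Lemma 1** (Hoeffding–Azuma). *Let $Y_1,\dots,Y_m$ be adapted to a filtration, with $|Y_t|\le b_t$ for constants $b_t$. Let $M=\sum_t(\mathbb E_{t-1}Y_t-Y_t)$ and $b^2=\sum_tb_t^2$. Then $\mathbb Ee^{sM}\le e^{s^2b^2/2}$ for all real $s$, and $\mathbb P(M>u)\le e^{-u^2/(2b^2)}$ for all $u>0$.*

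*Proof.* The function $s\mapsto\log\mathbb E_{t-1}e^{s(\mathbb E_{t-1}Y_t-Y_t)}$ and its derivative vanish at $0$. Its second derivative is the variance of $Y_t$ under a reweighted law, hence at most $b_t^2$. The function is therefore at most $s^2b_t^2/2$. Iterated conditioning gives the first claim, and Markov's inequality with $s=u/b^2$ gives the second. $\square$

The second lemma replaces both uniform martingale concentration and the minimax theorem. Its hypothesis concerns one router at a time, yet its conclusion does not depend on the size of $\mathcal F$.

**Lemma 2** (Conditioning on failure). *Let $\phi\colon\mathcal F\times\Delta_k\to[-1,1]$ be deterministic and linear in its second argument, and let $V=\max_\mu\inf_f\phi(f,\mu)$. Let $X\in\mathbb R$ and $\nu\in\Delta_k$ be random, with arbitrary dependence. Suppose that for some $K,b>0$,*
$$\mathbb E\,e^{s(X-\phi(f,\nu))}\le Ke^{s^2b^2/2}\qquad\text{for each fixed }f\in\mathcal F\text{ and }s>0.$$
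*Then $\mathbb P(X>V+u)\le Ke^{-u^2/(2b^2)}$ for all $u>0$.*

*Proof.* Let $B=\{X>V+u\}$ and assume $\mathbb P(B)>0$. The point $\mu=\mathbb E[\nu\mid B]\in\Delta_k$ is deterministic. For every $f\in\mathcal F$, Jensen's inequality and linearity give
$$Ke^{s^2b^2/2}\ \ge\ \mathbb P(B)\,\mathbb E\big[e^{s(X-\phi(f,\nu))}\,\big|\,B\big]\ \ge\ \mathbb P(B)\,e^{s(V+u-\phi(f,\mu))}.$$
Since $\inf_f\phi(f,\mu)\le V$, the supremum of the right side over $f$ is at least $\mathbb P(B)e^{su}$. Take $s=u/b^2$. $\square$

**Proof of Theorem 1.**

*Step 1: Adding the two regrets.* Lemma 1, for the single variable $\ell_{t,j}$ with $j\sim\lambda_t$, gives $\log\sum_j\lambda_{t,j}e^{\gamma\ell_{t,j}}\le\gamma G_t(f_t,\lambda_t)+\gamma^2/2$. Hence
$$\ell_{t,i}-G_t(f_t,\lambda_t)\le\frac1\gamma\log\frac{\lambda_{t+1,i}}{\lambda_{t,i}}+\frac\gamma2 .$$
Sum over $t$, using $\lambda_{T+1,i}/\lambda_{1,i}\le k$, and average over $i\sim\lambda$. Adding the oracle's regret (2) shows that, on every run and for every $f\in\mathcal F$,
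$$\sum_{t=1}^TY_t\le\rho,\qquad\text{where }Y_t=\frac{G_t(f_t,\lambda)-G_t(f,\lambda_t)}{T}.\tag{3}$$

*Step 2: From the draws to the datasets.* Condition on the datasets and fix $f\in\mathcal F$. Let $\mathbb E_{t-1}$ condition on everything preceding the draws of round $t$, including $f_t$ and $\lambda_t$. Then $\mathbb E_{t-1}Y_t=\big(\widehat{\mathcal L}(f_t,\lambda)-\widehat{\mathcal L}(f,\lambda_t)\big)/T$. With $\bar\lambda=\frac1T\sum_t\lambda_t$, inequality (3) gives
$$\widehat{\mathcal L}(\bar f,\lambda)-\rho-\widehat{\mathcal L}(f,\bar\lambda)\le\sum_{t=1}^T(\mathbb E_{t-1}Y_t-Y_t).$$
Since $|Y_t|\le2/T$, Lemma 1 verifies the hypothesis of Lemma 2 with
$$\phi=\widehat{\mathcal L},\qquad X=\widehat{\mathcal L}(\bar f,\lambda)-\rho,\qquad \nu=\bar\lambda,\qquad K=1,\qquad b^2=4/T.$$
Therefore, with probability at least $1-\delta$,
$$\widehat{\mathcal L}(\bar f,\lambda)\le\widehat V^*+\rho+\sqrt{8\log(1/\delta)/T}=\widehat V^*+\operatorname{Approx}(T).\tag{4}$$
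This holds for every realization of the datasets, so it also holds unconditionally.

*Step 3: From the datasets to the population.* For a fixed router $h$, $\widehat{\mathcal L}(h,\lambda)$ is a sum of independent terms. Dataset $i$ contributes $n_i$ of them, each bounded in absolute value by $\lambda_i/n_i$. Apply Lemma 1 with $b=\sigma$, the inequality in (1), and a union bound over the cover. With probability at least $1-\delta$, every $h$ in the cover satisfies
$$\mathcal L(h,\lambda)-\widehat{\mathcal L}(h,\lambda)\le\sigma\sqrt{2\log(\mathcal C_{\mathcal F}/\delta)}.$$
The left side is $2$-Lipschitz in $h$ for the metric $d$, so the bound holds for each $f_t$ with $2\varepsilon$ added. It is also affine in $h$, so averaging over $t$ gives
$$\mathcal L(\bar f,\lambda)\le\widehat{\mathcal L}(\bar f,\lambda)+\operatorname{Conc}(\lambda,n).\tag{5}$$
Substituting (4) and (5) into the identity in (1) proves the theorem. $\square$

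### B.2 Value of the Game

**Proof of Proposition 1.** For any $P$ and any bounded $a\colon\mathcal X\to\mathbb R^k$, the definition of $f_{\mu,P}$ gives the identity underlying Mansour et al. [2008]:
$$\mathbb E_{x\sim P_\mu}\langle f_{\mu,P}(x),a(x)\rangle=\sum_i\mu_i\,\mathbb E_{x\sim P_i}[a_i(x)].\tag{6}$$
The first claim of (A) is immediate. For the first claim of (B), take $P=\widehat D$ and let $a(x)$ be the score vector attached to $x$. Then (6) says that $\widehat{\mathcal L}(f_{\mu,\widehat D},\mu)=0$ for every $\mu$.

For the remaining claims, let $\phi=\mathbb E\widehat{\mathcal L}$, let $V$ be its max-min value, and let $\nu$ attain the maximum defining $\widehat V^*$. Write $e_1,\dots,e_k$ for the vertices of $\Delta_k$. For each fixed $f\in\mathcal F$,
$$\widehat V^*-\phi(f,\nu)\le\widehat{\mathcal L}(f,\nu)-\phi(f,\nu)\le\max_i\big[\widehat{\mathcal L}(f,e_i)-\phi(f,e_i)\big].$$
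Bound the exponential of the maximum by the sum of the exponentials, and apply Lemma 1 to each. Lemma 2 then applies with $X=\widehat V^*$, $K=k$ and $b^2=1/\min_in_i$. It gives $\widehat V^*\le V+\eta$ with probability at least $1-\delta$.

In (A), the assumed router shows that $V\le\operatorname{bias}_A$. In (B), identity (6) with $P=D$ and $a_j(x)=v(\pi_j,x)$ shows that $V\le0$. $\square$

**Repeated inputs.** The condition on equal inputs in (B) cannot simply be dropped. Take a single input $x$, $\Pi=\{\pi_1,\pi_2\}$, and $\mathcal F=\Delta_2$, which contains every $f_{\mu,\widehat D}$. Let the two scores be independent Bernoulli variables with means $3/4$ and $1/4$. Set $n_2=1$ and let $n_1,T\to\infty$, with a no-regret oracle and the choices of $\gamma$ and $\varepsilon$ from Section 4.2.

With probability $1/16$, the example in dataset 2 has scores $(0,1)$. On this event, writing $p=f(1|x)$, we have $\widehat{\mathcal L}(f,e_2)=p$ and $\widehat{\mathcal L}(f,e_1)\to(1-p)/2$. Hence $\widehat V^*\to1/3$. Inequality (4) at the mixture $e_2$ forces $\bar f(1|x)\le1/3+o(1)$ in probability, so
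$$\operatorname{reg}(\pi_{\bar f},D_1)=\tfrac12\big(1-\bar f(1|x)\big)\ge\tfrac13-o(1).$$
Yet $\operatorname{reg}(\pi_1,D_1)=0$, and both error terms vanish at $\lambda=e_1$. The term $\widehat V^*$ must therefore be kept in this case.
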